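\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\es}{\varepsilon_{\mathsf{score}}}
\newcommand{\ej}{\varepsilon_{\mathsf{Jacobi}}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\pdata}{p_{\mathsf{data}}}
\allowdisplaybreaks

\begin{document}
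\title{Optimal Stability and Sublinear Dimension Dependence\\ for the Probability Flow ODE Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic diffusion samplers incur one error from time discretization and another from score estimation. We sharpen the total variation bounds for both. For the sampler of Li, Wei, Chi and Chen (2024), and under their assumptions, the error after $T$ steps in $\R^d$ is shown to be
\[
O\Big(\Big(\frac{\min\{d,L\sqrt d\}}{T}+\es+\sqrt d\,\ej\Big)\log^2T\Big),
\]
with no condition linking $T$ to $d$. Here $L$ is a high-probability smoothness parameter, equal to $1$ for log-concave targets. The coefficients of the score error $\es$ and of the Jacobian error $\ej$ are each smaller than theirs by a factor $\sqrt d$, and we prove that both are optimal up to one logarithm. For targets of intrinsic dimension $k$, the discretization error of DDIM becomes $\widetilde O(\min\{k,L\sqrt k\}/T)$. The analysis rests on a dimension-free inequality for perturbations of the identity map under Gaussian mixtures.
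\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A diffusion model \citep{ho,songsde} corrupts data through a forward process $X_0\to X_1\to\cdots\to X_T$. It then generates samples through a reverse process $Y_T\to\cdots\to Y_1$ driven by estimates of the score functions. In the probability flow ODE sampler \citep{songsde} and in DDIM \citep{ddim}, every reverse step is a deterministic map. No fresh noise smooths out the errors, which makes total variation (TV) guarantees delicate.

For any absolutely continuous target with polynomially bounded support, \citet{source} proved that the laws $q_1$ of $X_1$ and $p_1$ of $Y_1$ satisfy
\begin{equation}\label{eq:old}
\TV(q_1,p_1)\lesssim\frac{d\log^4T}{T}+\big(\sqrt d\,\es+d\,\ej\big)\log^2T\qquad\text{if }T\gtrsim d^2\log^5T.
\end{equation}
Here $\es$ is the $\ell_2$ score error and $\ej$ is the mean spectral norm of the Jacobian error. For DDIM, \citet{liang} and \citet{tang} removed the condition on $T$ and replaced $d$ in the first term by an intrinsic dimension $k$. Their rates remain linear in that dimension. Their estimation errors also include further quantities, such as the trace of the Jacobian error, which can be $d$ times its spectral norm.

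\paragraph{This paper.} We improve all three terms of \eqref{eq:old} without changing the sampler or processing the score estimates.
\begin{itemize}
\item \emph{Optimal stability.} Under the assumptions behind \eqref{eq:old}, the factor $\sqrt d\,\es+d\,\ej$ is replaced by $\es+\sqrt d\,\ej$. More precisely, first moments of the score error and of the Frobenius norm of its Jacobian suffice, with dimension-free coefficients. This needs no smoothness of the target.
\item \emph{Sublinear dimension dependence.} The discretization error is $O(\min\{d,L\sqrt d\}\log^2T/T)$. For the DDIM coefficients it is $\widetilde O(\min\{k,L\sqrt k\}/T)$.
\item \emph{Lower bounds.} Neither estimation term can be improved by more than a factor $\log T$. If the errors are measured in mean square and $L=O(1)$, the entire bound for the sampler of \citet{source} is tight up to a constant.
\end{itemize}

To first order, a score error $\Delta$ changes the log-density by a multiple of $\operatorname{div}\Delta+\langle\Delta,s^\star\rangle$, where $s^\star$ is the true score. The analyses cited above bound the two summands separately, although they largely cancel. We exploit this cancellation for the finite step and under first-moment assumptions. The same tool then applies to the truncation error of the numerical scheme.

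\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_\F$ for the Frobenius norm of a matrix or tensor. The Jacobian of a vector field $v$ is $\nabla v$, and $F_\#\nu$ is the image of a measure $\nu$ under $F$. The standard Gaussian measure on $\R^d$ is $\gamma$, its density is $\varphi$, and $Z\sim\gamma$ is independent of the data. The constants $C,C'$ and those hidden in $\lesssim$ depend only on the parameters $c_0,c_1,c_R$ introduced below. The symbol $\widetilde O$ also hides logarithms.

\section{Preliminaries}

\subsection{Diffusion generative models}
Given learning rates $\beta_t\in(0,1)$, let $\alpha_t=1-\beta_t$ and $\ab_t=\prod_{j\le t}\alpha_j$. The forward process is
\[
X_0\sim\pdata,\qquad X_t=\sqrt{\alpha_t}\,X_{t-1}+\sqrt{\beta_t}\,W_t,\qquad W_t\overset{\text{i.i.d.}}{\sim}\gamma .
\]
Let $q_t$ be the law (and density) of $X_t$, and let $s_t^\star=\nabla\log q_t$. Put
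\[
\sigma_t^2=1-\ab_t,\qquad\tau_t=\sigma_t^2/\ab_t,\qquad h_t=\beta_t/\sigma_t^2,\qquad\rho_t=\sqrt{1-h_t}.
\]
Then $X_t/\sigma_t$ has the law of $X_0/\sqrt{\tau_t}+Z$. For $t\ge2$ we have $\sqrt{\alpha_t}\,\sigma_{t-1}=\rho_t\sigma_t$ and $\tau_{t-1}=\rho_t^2\tau_t$.

\subsection{The probability flow ODE}
With estimates $s_t$ of $s_t^\star$, the sampler is
\begin{equation}\label{eq:sampler}
Y_T\sim\gamma,\qquad Y_{t-1}=\Phi_t(Y_t):=\frac{Y_t+\eta_ts_t(Y_t)}{\sqrt{\alpha_t}},\qquad t=T,\dots,2,
\end{equation}
and $p_t$ denotes the law of $Y_t$. We treat two choices of coefficients:
\[
\text{(Euler)}\quad\eta_t=\frac{\beta_t}2,\qquad\qquad\text{(DDIM)}\quad\eta_t=\frac{\beta_t}{1+\rho_t}.
\]
The first is the sampler in \eqref{eq:old}. The second is the one studied by \citet{liang} and \citet{tang}.

\section{Convergence theory for the probability flow ODE sampler}

\subsection{Assumptions and learning rates}

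\paragraph{Score estimates.} Every $s_t$ is assumed to be continuously differentiable, and $\Delta_t:=s_t-s_t^\star$. The following are the assumptions of \citet{source}.
\begin{assumption}\label{as:1}
$\frac1T\sum_{t=1}^T\E|\Delta_t(X_t)|^2\le\es^2$.
\end{assumption}
\begin{assumption}\label{as:2}
$\frac1T\sum_{t=1}^T\E\|\nabla\Delta_t(X_t)\|\le\ej$.
\end{assumption}
Our bound depends on the estimates only through
\[
\varepsilon_p:=\frac1T\sum_{t=2}^T\Big\{\sigma_t\big(\E|\Delta_t(X_t)|^p\big)^{1/p}+\sigma_t^2\big(\E\|\nabla\Delta_t(X_t)\|_\F^p\big)^{1/p}\Big\},\qquad p\in\{1,2\}.
\]
By Cauchy--Schwarz and $\|\cdot\|_\F\le\sqrt d\|\cdot\|$, the two assumptions imply
\begin{equation}\label{eq:eps1}
\varepsilon_1\le\es+\sqrt d\,\ej .
\end{equation}
They give no bound on $\varepsilon_2$, which may be infinite.

\paragraph{Target data distributions.} We assume only that
\begin{equation}\label{eq:bounded}
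\P\big(|X_0|\le R\big)=1,\qquad R=T^{c_R},
\end{equation}
for a constant $c_R>0$. Two parameters describe the target. Both are always finite, so they impose no further restriction.
\begin{itemize}
\item The \emph{intrinsic dimension} $k$ is the smallest number $k\ge1$ such that, for every $\epsilon\in(0,R]$, the support of $\pdata$ can be covered by at most $(3R/\epsilon)^k$ closed balls of radius $\epsilon$ (cf.\ \citealp{liang}). A volume argument gives $k\le d$. We set
\[
D:=\min\{d,\,k\log T\}.
\]
\item For $\tau>0$ let $\Sigma_\tau(x)=\Cov(Z\mid X_0+\sqrt\tau Z=x)$. The \emph{smoothness} $L$ is the smallest number $L\ge1$ such that
\[
\P\big(\|\Sigma_\tau(X_0+\sqrt\tau Z)\|>L\big)\le d^{-4}\qquad\text{for all }\tau\in[\tau_1/2,\tau_T].
\]
\end{itemize}
If $\pi_\tau$ is the density of $X_0+\sqrt\tau Z$, then $\Sigma_\tau=I+\tau\nabla^2\log\pi_\tau$. Hence $L$ exceeds the non-uniform Lipschitz constant of \citet{jiao} by at most $1$. For log-concave $\pdata$, the density $\pi_\tau$ is log-concave, so $L=1$. For product distributions $L\lesssim\log(2d)$, as those authors also observe. Indeed, $\Sigma_\tau$ is then diagonal, and Jensen's inequality gives $\E\exp((\Sigma_\tau)_{ii}/4)\le\E\exp(Z_i^2/4)=\sqrt2$.

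\paragraph{Learning rate schedule.} We keep the schedule of \citet{source}. For constants $c_0>0$ and $c_1\ge4(c_0+c_R+5)$,
\begin{equation}\label{eq:schedule}
\beta_1=T^{-c_0},\qquad\beta_t=\frac{c_1\log T}T\min\Big\{\beta_1\Big(1+\frac{c_1\log T}T\Big)^t,1\Big\}\quad(t\ge2).
\end{equation}
Throughout, $T$ exceeds a constant that depends only on $c_0,c_1,c_R$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:bounded} and \eqref{eq:schedule}. Then the sampler \eqref{eq:sampler} satisfies
\begin{equation}\label{eq:main}
\TV(q_1,p_1)\lesssim\frac{\min\{D,L\sqrt D\}\log^2T}{T}+\kappa_T\sqrt d+\min\big\{\varepsilon_1\log^2T,\ \varepsilon_2\log T\big\},
\end{equation}
where $\kappa_T=T^{-1}\log^2T$ for Euler and $\kappa_T=T^{-10}$ for DDIM. In particular, under Assumptions~\ref{as:1} and~\ref{as:2}, both samplers satisfy
\begin{equation}\label{eq:cor}
\TV(q_1,p_1)\lesssim\Big(\frac{\min\{d,L\sqrt d\}}T+\es+\sqrt d\,\ej\Big)\log^2T .
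\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $d\ge1$, numbers $\es,\ej>0$, and either sampler with the schedule \eqref{eq:schedule}. There exist a target that is uniform on a ball and obeys \eqref{eq:bounded} (so $L=1$), and smooth estimates with $|\Delta_t(x)|\le\es$ and $\|\nabla\Delta_t(x)\|\le\ej$ for all $t$ and $x$, such that
\[
\TV(q_1,p_1)\gtrsim\min\Big\{1,\ \mathbf 1_{\mathrm{Euler}}\frac{\sqrt d\log^2T}T+\big(\es+\sqrt d\,\ej\big)\log T\Big\}.
\]
\end{theorem}

The proofs are in Section~\ref{sec:steps} and Appendix~\ref{app:lower}, respectively.

\paragraph{Iteration complexity.} With exact scores, $\widetilde O(\min\{k,L\sqrt k\}/\varepsilon)$ DDIM steps give TV error $\varepsilon$. The Euler sampler needs at most $\widetilde O(\sqrt d/\varepsilon)$ more. For log-concave or product targets obeying \eqref{eq:bounded}, both samplers thus need only $\widetilde O(\sqrt d/\varepsilon)$ steps.

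\paragraph{Stability.} Up to logarithms, accuracy $\varepsilon$ tolerates $\es\asymp\varepsilon$ and $\ej\asymp\varepsilon/\sqrt d$. The bound \eqref{eq:old} requires $\varepsilon/\sqrt d$ and $\varepsilon/d$, respectively.

\paragraph{Optimality.} By Theorem~\ref{thm:lower}, the estimation terms of \eqref{eq:cor} are optimal up to a factor $\log T$. In particular, the factor $\sqrt d$ in front of $\ej$ is needed however small $\es$ is. The examples in Theorem~\ref{thm:lower} satisfy $\varepsilon_2\le\es+\sqrt d\,\ej$. Consequently, over targets with $L=O(1)$ and estimates with $\varepsilon_2\le\varepsilon$, the worst-case error of the Euler sampler is of exact order
\[
\min\big\{1,\ \sqrt d\,T^{-1}\log^2T+\varepsilon\log T\big\}.
\]

\paragraph{Comparisons to previous works.}
\begin{itemize}
\item Relative to \citet{source}, the bound \eqref{eq:cor} gains $\sqrt d$ in each estimation term and $\max\{1,\sqrt d/L\}\log^2T$ in the first term. It needs neither $T\gtrsim d^2\log^5T$ nor absolute continuity.
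\item \citet{liang} obtain $k\log^3T/T$ for DDIM with exact scores. \citet{tang} obtain $(k+\log d)\log^3T/T$, with a single-scale definition of $k$. Apart from the initialization error $\sqrt d\,T^{-10}$, \eqref{eq:main} recovers the former rate, and improves it polynomially when $L\ll\sqrt k$. For inexact scores, both papers use mean-square bounds on $\Tr\nabla\Delta_t$ as well as on $\|\nabla\Delta_t\|_\F$. The first also needs a bound on $\nabla\Tr\nabla\Delta_t$, and the second a bound on $\langle\Delta_t,s_t^\star\rangle$. Theorem~\ref{thm:main} removes these three additional quantities and requires only first moments.
\item For Lipschitz scores, the earlier bounds for first-order deterministic samplers \citep{chendaras,huang,lidigu} are at least linear in $d$. \citet{chenode} reach $\sqrt d$ by adding stochastic Langevin correctors.
\item \citet{jiao} prove the rate $\min\{d,L\sqrt d\}\log^2T/T$ for the stochastic sampler DDPM. Their proof uses the KL divergence between Gaussian transition kernels, which deterministic maps lack. Theorem~\ref{thm:main} gives the same TV rate without injected noise, together with its intrinsic-dimension version.
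\end{itemize}

\section{Other related works}

\paragraph{Convergence theory for diffusion models.} \citet{benton} proved nearly $d$-linear bounds for DDPM, and \citet{liyan} showed that DDPM adapts to low dimension. \citet{cai} constructed estimators that control both the score error and the Jacobian error. Other algorithms can use fewer score evaluations than \eqref{eq:sampler}. \citet{cherakh} obtain polylogarithmic dependence on the accuracy. With sufficiently accurate scores, \citet{wang} give a noise-injecting sampler with $\widetilde O(\sqrt d)$ evaluations, the order of the lower bound of \citet{xun}. Our claims concern the plain deterministic iteration.

\paragraph{Analysis on Gaussian space.} The change of variables for nonlinear perturbations of the identity is classical \citep{ramer}. Lipschitz approximation of Sobolev functions on Gaussian space was studied by \citet{abt} and \citet{shap}. Recently, \citet{cclz} proved sharp $L^p$ bounds, $p\ge2$, for the Gaussian divergence through a dimension-free weak-type estimate for a second-order Riesz transform. They also give a change-of-variables argument for fields with bounded derivative. The first two steps of Appendix~\ref{app:pert} are estimates of these kinds. We prove them in full and claim no priority for them.

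\section{Analysis}

\subsection{Preliminary facts}
The four statements below are proved in Appendix~\ref{app:prelim}.

\paragraph{The learning rates and the initialization.}
\begin{lemma}\label{lem:rates}
For $t\ge2$ we have $h_t\le\overline h:=4c_1T^{-1}\log T\le1/4$, and $\beta_t=\overline h/4$ for $t\ge T/2$. Moreover, $\log(\tau_T/\tau_1)\lesssim\log T$ and $\TV(q_T,\gamma)\le T^{-5}+\sqrt d\,T^{-10}$.
\end{lemma}

\paragraph{Perturbations of the identity.} For a probability measure $\nu$ and a $C^1$ vector field $v$ on $\R^d$, let
\[
\|v\|_{p,\nu}:=\big(\E_\nu|v|^p\big)^{1/p}+\big(\E_\nu\|\nabla v\|_\F^p\big)^{1/p}.
\]
The next inequality is our main tool. It assumes neither injectivity nor a pointwise bound.

\begin{proposition}\label{prop:pert}
Let $\nu$ be the law of $U+\rho Z$, where $U$ is any random vector independent of $Z$ and $\rho\in[1/2,1]$. For all $C^1$ vector fields $v,w$ and all $\zeta\in(0,1/2]$,
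\[
\TV\big((\id+v+w)_\#\nu,\ \nu\big)\le C\big(\|v\|_{1,\nu}\log(1/\zeta)+\|w\|_{2,\nu}\big)+\zeta,
\]
where $C$ is a universal constant.
\end{proposition}

\paragraph{The posterior near typical points.} Given $\tau$, set $U=X_0/\sqrt\tau$ and $X=U+Z$. Write $\E_x$ for expectation given $X=x$, and
\begin{equation}\label{eq:norm}
m(x)=\E_xZ,\qquad\Zb=Z-m(x),\qquad\Sigma(x)=\E_x\big[\Zb\,\Zb^\top\big]=\Sigma_\tau(\sqrt\tau x).
\end{equation}
The score of $X$ is $-m$, and $\nabla m=I-\Sigma$. The following lemma adapts the typical sets of \citet{liyan}.

\begin{lemma}\label{lem:typical}
There is a constant $C_0\ge2$ such that, for all $\tau\ge\tau_1/2$ and $n\ge C_0k\log T$, there is a closed set $A$ with $\P(X\notin A)\le4e^{-n}$ and the following property. Whenever $\operatorname{dist}(x,A)\le1$ and $0\le c\le1/4$,
\[
\Tr\,\Sigma(x)\le Cn\qquad\text{and}\qquad\E_x\exp\big(-c\langle\Zb,m(x)\rangle\big)\le e^{Ccn}.
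\]
\end{lemma}

\paragraph{The conditional covariance and its derivatives.} Let $S_\tau=\nabla\log\pi_\tau$, and let $\E_\tau$ denote integration against $\pi_\tau$. Define $\delta_\tau v=\operatorname{div}v+\langle v,S_\tau\rangle$. Let $B_\tau$ be the vector field whose $i$-th entry is $\delta_\tau$ applied to the $i$-th row of $\Sigma_\tau$. It will turn out to be minus the acceleration of the probability flow. Set
\[
b_1(\tau)=\E_\tau\Tr\,\Sigma_\tau,\qquad b_2(\tau)=\E_\tau\|\Sigma_\tau\|_\F^2,\qquad\ell(\tau)=\big(\tau\E_\tau|B_\tau|^2+\tau^2\E_\tau\|\nabla B_\tau\|_\F^2\big)^{1/2}.
\]
These quantities do not change when $(X_0,\tau)$ is replaced by $(aX_0,a^2\tau)$ with $a>0$.

\begin{lemma}\label{lem:cov}
(a) For $\tau\in[\tau_1/2,\tau_T]$, we have $b_1(\tau)\lesssim D$ and $b_2(\tau)\lesssim\min\{D^2,LD\}$.

(b) $\displaystyle\int_{\tau_1}^{\tau_T}\ell(\tau)\frac{\dd\tau}\tau\lesssim L\sqrt D\log T$.
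\end{lemma}

\subsection{Main steps for the proof of Theorem~\ref{thm:main}}\label{sec:steps}

Fix $p\in\{1,2\}$ with $\varepsilon_p<\infty$, and put $M_1=\log T$ and $M_2=1$.

\paragraph{Step 1: reducing to a single step.} Measurable maps contract the TV distance, so
\begin{equation}\label{eq:tele}
\TV(q_1,p_1)\le\TV(q_T,\gamma)+\sum_{t=2}^T\err_t,\qquad\err_t:=\TV\big((\Phi_t)_\#q_t,\ q_{t-1}\big).
\end{equation}
\citet{zhou} use this decomposition for flow matching with exact velocities, together with a change of variables restricted to a set of injectivity.

Fix $t$, write $h=h_t$ and $\rho=\rho_t$, and use \eqref{eq:norm} with $\tau=\tau_t$. Let $\nu$ and $\nu'$ be the laws of $U+Z$ and $U+\rho Z$. They are also the laws of $X_t/\sigma_t$ and $\sqrt{\alpha_t}X_{t-1}/\sigma_t$. With $g=\eta_t/\sigma_t^2\le h$, we get $\err_t=\TV(F_\#\nu,\nu')$ for $F(x)=x+g\sigma_ts_t(\sigma_tx)$. Since $\sigma_ts_t^\star(\sigma_tx)=-m(x)$, we can write $F=F_0+w+e$, where
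\[
F_0(x)=x-(1-\rho)m(x),\qquad w(x)=(1-\rho-g)m(x),\qquad e(x)=g\sigma_t\Delta_t(\sigma_tx).
\]
The dependence of these objects on $t$ is suppressed. For DDIM, $g=1-\rho$ and $w=0$. For Euler, $1-\rho-g=(1-\rho)^2/2\le h^2$. Also $\|m\|_{2,\nu}\le2\sqrt d+\sqrt{b_2(\tau_t)}$. Define
\[
\mathcal R_t:=\|w\|_{2,\nu}+M_p\|e\|_{p,\nu}+T^{-2}.
\]
Lemmas~\ref{lem:rates} and~\ref{lem:cov}(a) give
\begin{equation}\label{eq:R}
\sum_{t=2}^T\mathcal R_t\lesssim\big(\mathbf 1_{\mathrm{Euler}}\sqrt d+\min\{D,L\sqrt D\}\big)\frac{\log^2T}T+M_p\,\varepsilon_p\log T .
\end{equation}
Below, Proposition~\ref{prop:pert} is always applied to $\nu'$ with $\zeta=T^{-2}$. The perturbation coming from $e$ is measured in $\|\cdot\|_{p,\nu'}$, and all others in $\|\cdot\|_{2,\nu'}$.

\paragraph{Step 2: the rate $L\sqrt D$, by comparison with the exact flow.}
\begin{lemma}\label{lem:flow}
There is a smooth map $\Psi$ with $\Psi_\#\nu'=\nu$ and $\|\nabla\Psi\|\le1/\rho$ everywhere, such that
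\[
\|F_0\circ\Psi-\id\|_{2,\nu'}\lesssim h\int_{\tau_{t-1}}^{\tau_t}\ell(\tau)\frac{\dd\tau}\tau .
\]
\end{lemma}
The proof is in Appendix~\ref{app:flow}. The first two properties imply $\|f\circ\Psi\|_{j,\nu'}\le\rho^{-1}\|f\|_{j,\nu}$ for every $C^1$ field $f$ and $j\in\{1,2\}$. Furthermore, $F_\#\nu$ is the image of $\nu'$ under
\[
F\circ\Psi=\id+(F_0\circ\Psi-\id)+w\circ\Psi+e\circ\Psi .
\]
Proposition~\ref{prop:pert} yields $\err_t\lesssim\overline h\int_{\tau_{t-1}}^{\tau_t}\ell(\tau)\,\dd\tau/\tau+\mathcal R_t$. By Lemma~\ref{lem:cov}(b),
\begin{equation}\label{eq:smooth}
\sum_{t=2}^T\err_t\lesssim\frac{L\sqrt D\log^2T}T+\sum_{t=2}^T\mathcal R_t .
\end{equation}

\paragraph{Step 3: the rate $D$, by comparison with the exact DDIM step.}
\begin{lemma}\label{lem:ddim}
The map $F_0$ is a diffeomorphism of $\R^d$ with $\|\nabla(F_0^{-1})\|\le1/\rho$. Let $c=1/\rho-1\in[h/2,h]$. The density of $(F_0^{-1})_\#\nu'$ with respect to $\nu$ is
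\begin{equation}\label{eq:r}
r(x)=\det\big(I+c\Sigma(x)\big)\ \E_x\exp\Big(-c\langle\Zb,m(x)\rangle-\big(c+\tfrac{c^2}2\big)|\Zb|^2\Big).
\end{equation}
Moreover, $\sum_{t=2}^T\TV\big((F_0)_\#\nu,\nu'\big)\lesssim D\log^2T/T$.
\end{lemma}
The proof is in Appendix~\ref{app:ddim}. We claim that
\begin{equation}\label{eq:rough}
\min\Big\{1,\sum_{t=2}^T\err_t\Big\}\lesssim\frac{D\log^2T}T+\sum_{t=2}^T\mathcal R_t .
\end{equation}
Since $k\le D$, we may assume $T\ge k\log^2T$.

The norms of $w$ and $e$ are known under $\nu$, whereas Proposition~\ref{prop:pert} needs them under $\nu'$. A cutoff handles this change of measure. Take $A$ from Lemma~\ref{lem:typical} with $n=C_0k\log T$, so that $\nu(A^c)\le4T^{-2}$ and $cn\lesssim1$. By \eqref{eq:r} and $\det(I+c\Sigma)\le e^{c\Tr\Sigma}$,
\begin{equation}\label{eq:rbound}
r(x)\le e^{Ccn}\lesssim1\qquad\text{if }\operatorname{dist}(x,A)\le1 .
\end{equation}
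Mollify $x\mapsto\min\{1,(2-3\operatorname{dist}(x,A))_+\}$ at radius $1/4$. This gives a smooth $\chi:\R^d\to[0,1]$ with $|\nabla\chi|\le3$, which equals $1$ on $A$ and vanishes where $\operatorname{dist}(x,A)\ge1$. For a $C^1$ field $f$, let $\widetilde f=(\chi f)\circ F_0^{-1}$. We have $\|\nabla(\chi f)\|_\F\le\|\nabla f\|_\F+3|f|$, so Lemma~\ref{lem:ddim} and \eqref{eq:rbound} imply
\[
\|\widetilde f\|_{j,\nu'}\lesssim\|f\|_{j,\nu},\qquad j\in\{1,2\}.
\]
On $A$, the map $F$ coincides with $(\id+\widetilde w+\widetilde e)\circ F_0$. Therefore
\[
\err_t\le\nu(A^c)+\TV\big((F_0)_\#\nu,\nu'\big)+\TV\big((\id+\widetilde w+\widetilde e)_\#\nu',\nu'\big)\lesssim\TV\big((F_0)_\#\nu,\nu'\big)+\mathcal R_t,
\]
by Proposition~\ref{prop:pert}. Summing over $t$ proves \eqref{eq:rough}.

\paragraph{Step 4: combining the bounds.} Insert the better of \eqref{eq:smooth} and \eqref{eq:rough} into \eqref{eq:tele}, and use \eqref{eq:R} and Lemma~\ref{lem:rates}. Minimizing over $p$ gives \eqref{eq:main}. Then \eqref{eq:cor} follows from $D\le d$, $L\ge1$ and \eqref{eq:eps1}.\qed

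\section{Discussion}
We have determined, up to one logarithm, how the TV error of the probability flow ODE sampler depends on the score and Jacobian errors. We have also shown that its iteration complexity is sublinear in the dimension when $L\ll\sqrt d$.

Some questions remain. Our lower bound uses targets with $L=1$, so it does not show that the dependence on $L$ is tight. Since \eqref{eq:tele} ignores cancellation between steps, a better dependence may be possible. Without smoothness, our DDIM discretization bound has the known order $\widetilde O(k/T)$. Finally, we do not know whether the additional logarithm that multiplies $\varepsilon_1$ is necessary.

\appendix
\section{Proofs of the preliminary facts}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:rates}}
Let $\omega=\overline h/4$ and $a_t=\min\{\beta_1(1+\omega)^t,1\}$. For $j\ge2$ we have $\beta_j=\omega a_j\ge a_j-a_{j-1}$. Hence
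\[
\sum_{j\le t}\beta_j\ge\beta_1+a_t-a_1\ge a_t-\omega\beta_1\ge a_t/2 .
\]
It follows that $\sigma_t^2\ge1-e^{-a_t/2}\ge a_t/4$, so $h_t\le4\omega$. Then $\log(\tau_T/\tau_1)=-\sum_{t\ge2}\log(1-h_t)\lesssim\log T$.

For $t\ge T/2$ we have $(1+\omega)^t\ge T^{c_1/4}\ge T^{c_0}$, so $\beta_t=\omega$. Thus $\ab_T\le T^{-c_1/2}\le T^{-2c_R-10}$. By convexity of the KL divergence,
\[
\mathsf{KL}(q_T\,\|\,\gamma)\le\tfrac12\ab_TR^2+\tfrac d2\big(-\ab_T-\log(1-\ab_T)\big)\le\tfrac12\big(\ab_TR^2+d\,\ab_T^2\big).
\]
Pinsker's inequality completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:pert}}\label{app:pert}
It suffices to treat $\nu=\gamma$. Indeed, given $U=u$, apply that case to $z\mapsto v(u+\rho z)/\rho$ and $z\mapsto w(u+\rho z)/\rho$. Then average over $u$, using convexity of the TV distance and Jensen's inequality.

Let $\delta v(x)=\operatorname{div}v(x)-\langle x,v(x)\rangle$. We use the standard inequality \citep[Proposition~1.3.1]{nualart}
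\begin{equation}\label{eq:L2}
\E_\gamma(\delta v)^2\le\E_\gamma|v|^2+\E_\gamma\|\nabla v\|_\F^2 .
\end{equation}
In Steps 1 and 2, $f$ is any $C^1$ field with $\eta:=\|f\|_{1,\gamma}<\infty$.

\paragraph{Step 1: a large set on which $f$ is a contraction.} We construct a Borel set $G$ with $\gamma(G^c)\lesssim\eta$ such that
\begin{equation}\label{eq:G}
|f(x)|\le\tfrac14,\qquad\|\nabla f(x)\|_\F\le\tfrac12,\qquad|f(x)-f(y)|\le\tfrac12|x-y|\qquad(x,y\in G).
\end{equation}
We use the rotation of Maurey and Pisier \citep{pisier}. Let $W$ be an independent copy of $Z$, and set
\[
Z_\theta=Z\cos\theta+W\sin\theta,\qquad W_\theta=-Z\sin\theta+W\cos\theta,\qquad a(\theta)=|\nabla f(Z_\theta)W_\theta| .
\]
The process $a$ is stationary and $\E a(\theta)\le\E_\gamma\|\nabla f\|_\F\le\eta$. Let $M(s)=\sup_{0<\theta\le1}\theta^{-1}\int_s^{s+\theta}a$. By the one-dimensional Hardy--Littlewood inequality, the set $\{s\in[0,1]:M(s)>1/4\}$ has length at most $C\int_0^2a$. Taking expectations and using stationarity gives $\P(M(0)>1/4)\lesssim\eta$.

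Regard $M(0)$ as a Borel function $M(Z,W)$. Let $G$ consist of all $x$ that satisfy the first two conditions in \eqref{eq:G} and $\P(M(x,W)>1/4)\le1/4$. Markov's inequality gives $\gamma(G^c)\lesssim\eta$.

Let $x,y\in G$ and $\theta=|x-y|>0$. If $\theta>1$, the third condition follows from the first. If $\theta\le1$, let
\[
P_x=\N(x\cos\theta,\sin^2\theta\,I),\qquad H_x=\{z:|f(z)-f(x)|\le\theta/4\},
\]
and define $P_y,H_y$ likewise. Since $|f(Z_\theta)-f(Z)|\le\theta M(Z,W)$ pointwise, both $P_x(H_x)$ and $P_y(H_y)$ are at least $3/4$. Also $\TV(P_x,P_y)\le\theta\cot\theta/\sqrt{2\pi}<1/2$, so $P_x(H_y)>1/4$. Hence $H_x$ and $H_y$ intersect, and $|f(x)-f(y)|\le\theta/2$.

\paragraph{Step 2: a weak-type bound for $\delta f$.} By \eqref{eq:G}, both maps $\id\pm f$ are injective on $G$ and have positive Jacobian determinant there. For $x\in G$ put
\[
r_\pm(x)=\frac{\varphi(x\pm f(x))}{\varphi(x)}\det\big(I\pm\nabla f(x)\big).
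\]
The area formula shows that
\begin{equation}\label{eq:area}
(\id\pm f)_\#\big(r_\pm\mathbf 1_G\,\gamma\big)\le\gamma,\qquad\text{and in particular}\qquad\E_\gamma[r_\pm\mathbf 1_G]\le1 .
\end{equation}
If $\|J\|_\F\le1/2$, then $|\log\det(I+J)-\Tr J|\le\sum_{j\ge2}\|J\|_\F^j/j\le\|J\|_\F^2$. Thus, on $G$,
\begin{equation}\label{eq:rpm}
r_\pm\ge\exp(\pm\delta f-Q),\qquad Q:=\tfrac12|f|^2+\|\nabla f\|_\F^2\le\min\big\{\tfrac12,\ |f|+\|\nabla f\|_\F\big\}.
\end{equation}
Averaging over the two signs gives $\E_\gamma[\mathbf 1_Ge^{-Q}\cosh(\delta f)]\le1$. Consequently,
\[
\tfrac12e^{-1/2}\,\E_\gamma\big[\mathbf 1_G(\delta f)^2\big]\le\E_\gamma\big[\mathbf 1_Ge^{-Q}(\cosh(\delta f)-1)\big]\le1-\E_\gamma\big[\mathbf 1_Ge^{-Q}\big]\le\gamma(G^c)+\eta\lesssim\eta .
\]
It follows that $\gamma(|\delta f|>1)\lesssim\eta$. Applying this to $f/\lambda$ yields
\begin{equation}\label{eq:weak}
\gamma\big(|\delta f|>\lambda\big)\le C\|f\|_{1,\gamma}/\lambda\qquad\text{for all }\lambda>0 .
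\end{equation}

\paragraph{Step 3: the TV bound.} We may assume that $\|v\|_{1,\gamma}$ and $\|w\|_{2,\gamma}$ are finite. Take $f=v+w$, so that $\eta\le\|v\|_{1,\gamma}+\|w\|_{2,\gamma}$. By \eqref{eq:area}, the image of $\min\{1,r_+\}\mathbf 1_G\gamma$ under $\id+f$ lies below both $(\id+f)_\#\gamma$ and $\gamma$. Together with \eqref{eq:rpm}, this gives
\[
\TV\big((\id+f)_\#\gamma,\gamma\big)\le\gamma(G^c)+\E_\gamma\big[\mathbf 1_G(1-r_+)_+\big]\le C\eta+\E_\gamma\min\{1,|\delta v|\}+\E_\gamma|\delta w| .
\]
The last term is at most $\|w\|_{2,\gamma}$ by \eqref{eq:L2}. By \eqref{eq:weak}, the middle term equals $\int_0^1\gamma(|\delta v|>\lambda)\,\dd\lambda\le\zeta+C\|v\|_{1,\gamma}\log(1/\zeta)$.\qed

\subsection{Proof of Lemma~\ref{lem:typical}}
Let $\mu$ be the law of $U$ and $\mathcal U$ its support. Since $\tau\ge T^{-c_0}/2$, the logarithm of the $\epsilon$-covering number of $\mathcal U$ is at most $Ck\log(T/\epsilon)$ for $\epsilon\le1$. For $C_0$ large, we can therefore cover $\mathcal U$ by at most $e^n$ unit balls $\mathbb B(u_i,1)$. Call $(u,z)$ \emph{typical} if
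\[
\text{(i)}\ \ \mu(\mathbb B(u,2))\ge e^{-2n},\qquad\text{(ii)}\ \ |\langle z,u'-u\rangle|\le C\sqrt n\,(|u'-u|+1)\ \text{ for all }u'\in\mathcal U .
\]

If (i) fails at $U$, then $U$ lies in a covering ball of mass less than $e^{-2n}$. This has probability at most $e^{-n}$. For (ii), fix $i$. We have $|\langle Z,u_i-U\rangle|\le2\sqrt n|u_i-U|$ except with probability $2e^{-2n}$. The supremum of $|\langle Z,u'-u_i\rangle|$ over $u'\in\mathcal U\cap\mathbb B(u_i,1)$ is a $1$-Lipschitz function of $Z$. By Dudley's entropy bound \citep{vershynin}, its mean is at most $C\int_0^1\sqrt{k\log(T/\epsilon)}\,\dd\epsilon\lesssim\sqrt n$. By Gaussian concentration, it is $O(\sqrt n)$ except with probability $e^{-2n}$. A union bound over $i$ shows that (ii) fails with probability at most $3e^{-n}$. Let $A$ be the closure of $\{u+z:(u,z)\text{ typical}\}$. Then $\P(X\notin A)\le4e^{-n}$.

Suppose $\operatorname{dist}(x,A)\le1$. Choose a typical pair with $|x-u-z|\le2$, and put $y=x-u$ and $V=U-u$. Condition (ii) gives
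\begin{equation}\label{eq:yV}
|\langle y,V\rangle|\le|V|^2/4+Cn\qquad\text{whenever }U\in\mathcal U .
\end{equation}
The law of $U$ given $X=x$ has $\mu$-density proportional to $\exp(\langle y,V\rangle-|V|^2/2)$. By (i) and \eqref{eq:yV}, its normalizing constant is at least $e^{-C'n}$. Using \eqref{eq:yV} again, we obtain $\E_xe^{|V|^2/4}\le e^{Cn}$. Hence $\Tr\,\Sigma(x)\le\E_x|V|^2\lesssim n$.

Let $\overline V=\E_xV$. Then $|\overline V|^2\lesssim n$ and, by \eqref{eq:yV}, $|\langle y,\overline V\rangle|\lesssim n$. Given $X=x$ we have $Z=y-V$, so
\[
-\langle\Zb,m(x)\rangle=\langle V-\overline V,\ y-\overline V\rangle\le|V|^2+Cn .
\]
For $c\le1/4$, Jensen's inequality gives $\E_xe^{c|V|^2}\le(\E_xe^{|V|^2/4})^{4c}\le e^{Ccn}$. This proves the second claim.\qed

\subsection{Proof of Lemma~\ref{lem:cov}}
In this proof we drop the subscript $\tau$ from $\Sigma_\tau,S_\tau,B_\tau$ and $\E_\tau$. Define also
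\[
b_3(\tau)=\tau\,\E\|\nabla\Sigma\|_\F^2,\qquad b_4(\tau)=\tau^2\,\E\|\nabla^2\Sigma\|_\F^2 .
\]
Up to powers of $\tau$, the matrix $\Sigma$ and its spatial derivatives are posterior cumulants of the bounded vector $X_0$. They are therefore bounded, and $S$ grows at most linearly, locally uniformly in $\tau$. This justifies the integrations by parts below.

\paragraph{The exceptional event.} Let $\mathcal E=\{\|\Sigma\|>L\}$, so $\P(\mathcal E)\le d^{-4}$. The second and third conditional central moments of $Z$ are $\Sigma$ and $-\sqrt\tau\nabla\Sigma$. By Jensen's inequality, each of
\begin{equation}\label{eq:list}
\|\Sigma\|_\F^2,\qquad\Tr\,\Sigma^3,\qquad\|\Sigma^2-\Sigma\|_\F^2,\qquad\tau\|\Sigma\|\,\|\nabla\Sigma\|_\F^2
\end{equation}
is at most a constant times the conditional expectation of $1+|Z|^8$. Since $\P(|Z|^2>8d)\le e^{-d}$,
\[
\E\big[|Z|^8\mathbf 1_{\mathcal E}\big]\le(8d)^4d^{-4}+\big(\E|Z|^{16}\big)^{1/2}e^{-d/2}\lesssim1 .
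\]
Thus $\mathcal E$ contributes $O(1)$ to the expectation of each quantity in \eqref{eq:list}.

\paragraph{Part (a).} Lemma~\ref{lem:typical} gives $\P(\Tr\,\Sigma>Cn)\le4e^{-n}$ for all $n\ge C_0k\log T$. Also $\E(\Tr\,\Sigma)^2\le\E|Z|^4\le3d^2$. Hence $\E(\Tr\,\Sigma)^2\lesssim D^2$, which yields $b_1\lesssim D$ and $b_2\lesssim D^2$. Splitting along $\mathcal E$ gives $b_2\le Lb_1+C\lesssim LD$.

\paragraph{Part (b).} We first bound $\ell$ by the $b_j$. Given $X_0$, apply \eqref{eq:L2} to $z\mapsto v(X_0+\sqrt\tau z)/\sqrt\tau$. The Gaussian divergence of this field is $\operatorname{div}v-\langle Z,v\rangle/\sqrt\tau$, whose conditional mean given $X_0+\sqrt\tau Z$ is $\delta_\tau v$. By Jensen's inequality,
\[
\E(\delta_\tau v)^2\le\tau^{-1}\E|v|^2+\E\|\nabla v\|_\F^2 .
\]
Since $\tau\nabla S=\Sigma-I$, we have $\partial_jB_i=\delta_\tau(\partial_j\Sigma_{i\cdot})+\tau^{-1}(\Sigma^2-\Sigma)_{ij}$. Therefore
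\begin{equation}\label{eq:ell}
\ell^2\le(b_2+b_3)+2(b_3+b_4)+2\E\|\Sigma^2-\Sigma\|_\F^2\lesssim1+L^2b_2+b_3+b_4 .
\end{equation}

Next we derive differential inequalities for the $b_j$. Let $\G=\partial_\tau-\frac12\Delta-S\cdot\nabla$, where $\Delta$ is the Laplacian. The heat equation $\partial_\tau\pi=\frac12\Delta\pi$ and the identity $\E[\Delta f+S\cdot\nabla f]=0$ give
\begin{equation}\label{eq:heat}
\frac{\dd}{\dd\tau}\E f=\E\,\G f,\qquad\G S=0 .
\end{equation}
For tensor fields $f$, we have
\[
\G\|f\|_\F^2=2\langle f,\G f\rangle-\|\nabla f\|_\F^2,\qquad\G\partial_jf=\partial_j\G f+\sum_l(\partial_jS_l)\,\partial_lf .
\]
Applying the second identity twice, starting from $\G S=0$, we find
\[
\tau\G\Sigma=\Sigma^2-\Sigma,\qquad\tau\G\partial_j\Sigma=(\partial_j\Sigma)\Sigma+\Sigma\,\partial_j\Sigma+\sum_l\Sigma_{jl}\,\partial_l\Sigma-2\partial_j\Sigma .
\]
In particular, $\langle\nabla\Sigma,\tau\G\nabla\Sigma\rangle\le(3\|\Sigma\|-2)\|\nabla\Sigma\|_\F^2$. Regard the $b_j$ as functions of $u=\log\tau$. Splitting along $\mathcal E$, we obtain
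\begin{align}
b_1'&=b_2-b_1,\label{eq:b1}\\
b_2'&=2\E\Tr(\Sigma^3-\Sigma^2)-b_3\le2Lb_2+C-b_3,\label{eq:b2}\\
b_3'&\le6\tau\E\big[\|\Sigma\|\|\nabla\Sigma\|_\F^2\big]-b_4\le6Lb_3+C-b_4.\label{eq:b3}
\end{align}
Equation \eqref{eq:b1} is the stochastic localization identity \citep{eldan} used by \citet{benton} and \citet{source}. The other two continue that computation to higher order.

Let $u_0=\log(\tau_1/2)$ and $u_*=\log\tau_T$, so that $u_*-u_0\lesssim\log T$. We integrate the three relations in turn.
\begin{itemize}
\item By \eqref{eq:b1} and part (a), $\int_{u_0}^{u_*}b_2\lesssim D\log T$. So some $u'\in[u_0,u_0+\frac13]$ has $b_2(u')\lesssim D\log T$.
\item By \eqref{eq:b2}, $\int_{u'}^{u_*}b_3\lesssim LD\log T$. So some $u''\in[u_0+\frac13,u_0+\frac23]$ has $b_3(u'')\lesssim LD\log T$.
\item By \eqref{eq:b3}, $\int_{u''}^{u_*}b_4\lesssim L^2D\log T$.
\end{itemize}
Since $2/3<\log2$, we have $u''\le\log\tau_1$. Now \eqref{eq:ell} gives $\int_{\tau_1}^{\tau_T}\ell^2\,\dd\tau/\tau\lesssim L^2D\log T$, and Cauchy--Schwarz completes the proof.\qed

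\section{Proofs of the auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:flow}}\label{app:flow}
By scale invariance we may replace $X_0$ by $U$. Then $\nu=\pi_1$, $\nu'=\pi_{\rho^2}$, $m=-S_1$, and the integral in the lemma runs over $[\rho^2,1]$. For $\sigma\in[\rho,1]$, let $x_\sigma=x_\sigma(y)$ solve
\[
\dot x_\sigma=-\sigma S_{\sigma^2}(x_\sigma),\qquad x_\rho=y .
\]
The vector field is smooth and globally Lipschitz, and $\partial_\sigma\pi_{\sigma^2}=\operatorname{div}(\sigma S_{\sigma^2}\pi_{\sigma^2})$. Hence $(x_\sigma)_\#\nu'=\pi_{\sigma^2}$. The Jacobian $J_\sigma=\nabla_yx_\sigma$ solves $\dot J_\sigma=\sigma^{-1}(I-\Sigma_{\sigma^2}(x_\sigma))J_\sigma$. Since $\Sigma_{\sigma^2}\succeq0$, Gr\"onwall's inequality gives $\|J_\sigma\|\le\sigma/\rho$. We take $\Psi=x_1$.

By \eqref{eq:heat}, $\partial_\tau S=\frac12\Delta S+(\nabla S)S$. With $\tau=\sigma^2$, it follows that
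\[
\ddot x_\sigma=-\big(S+\tau\Delta S+\tau(\nabla S)S\big)(x_\sigma)=-B_\tau(x_\sigma).
\]
As $F_0(x_1)=x_1-(1-\rho)\dot x_1$, Taylor's formula gives
\[
F_0(\Psi(y))-y=\int_\rho^1(\sigma-\rho)\,B_{\sigma^2}(x_\sigma(y))\,\dd\sigma .
\]
The properties of $x_\sigma$ established above imply $\|B_{\sigma^2}\circ x_\sigma\|_{2,\nu'}\lesssim\ell(\sigma^2)$. Minkowski's inequality and $\sigma-\rho\le h$ now give the claim.\qed

\subsection{Proof of Lemma~\ref{lem:ddim}}\label{app:ddim}

\paragraph{Step 1: the density ratio.} We have $\nabla F_0=\rho(I+c\Sigma)\succeq\rho I$. So $F_0$ is smooth and strongly monotone, hence a diffeomorphism with $\rho^{-1}$-Lipschitz inverse. Writing $\nu,\nu'$ also for the densities, $r(x)=\nu'(F_0(x))\det\nabla F_0(x)/\nu(x)$. Given $X=x$, we have $F_0(x)-U=\Zb+\rho m(x)$. Bayes' rule therefore gives
\[
\frac{\nu'(F_0(x))}{\nu(x)}=\rho^{-d}\,\E_x\exp\Big(\tfrac12|\Zb+m(x)|^2-\tfrac12|(1+c)\Zb+m(x)|^2\Big),
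\]
which proves \eqref{eq:r}.

As in \citet{source}, we bound the expectation from below by Jensen's inequality. Using also $a-\log(1+a)\le a^2/(1+a)$ for $a\ge0$, we get
\[
-\log r\le\big(c+\tfrac{c^2}2\big)\Tr\,\Sigma-\log\det(I+c\Sigma)\le\tfrac{c^2}2\Tr\,\Sigma+c^2\,\Tr\big(\Sigma^2(I+c\Sigma)^{-1}\big).
\]
Since $c\le h$ and $I+c\Sigma\succeq\frac12(\rho^2I+h\Sigma)$,
\begin{equation}\label{eq:Gamma}
\TV\big((F_0)_\#\nu,\nu'\big)=\E_\nu(1-r)_+\le\tfrac12h^2b_1(\tau_t)+2h\Gamma_t,\qquad\Gamma_t:=\E_\nu\Tr\big(h\Sigma^2(\rho^2I+h\Sigma)^{-1}\big)\ge0 .
\end{equation}

\paragraph{Step 2: telescoping.} Realize $X=X'+\sqrt h\,Z_2$ with $X'=U+\rho Z_1$, where $U,Z_1,Z_2$ are independent and $Z_1,Z_2\sim\gamma$. Then $X'=\rho^2X+hU+\rho\sqrt h\,Z_3$, with $Z_3\sim\gamma$ independent of $(U,X)$. Hence
\[
\Cov(U\mid X)=\Sigma,\qquad\Cov(U,X'\mid X)=h\Sigma,\qquad\Cov(X'\mid X)=h(\rho^2I+h\Sigma).
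\]
Conditionally on $X$, regress $U$ linearly on $X'$. The resulting estimator of $U$ has mean squared error $b_1(\tau_t)-\Gamma_t$. The best estimator based on $(X,X')$ is $\E[U\mid X']$, whose mean squared error is $\rho^2b_1(\tau_{t-1})$. Therefore
\[
\Gamma_t\le b_1(\tau_t)-b_1(\tau_{t-1})+h_tb_1(\tau_{t-1}).
\]
Lemma~\ref{lem:cov}(a) gives $\sum_t\Gamma_t\lesssim D(1+T\overline h)$. Summing \eqref{eq:Gamma} yields the bound $CD(\overline h+T\overline h^2)\lesssim D\log^2T/T$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Reduction.} Let $\pdata$ be uniform on the centered ball of radius $a$. For all $x$ and $t$,
\[
\big|s_t^\star(x)+x/\sigma_t^2\big|\le a/\beta_1,\qquad\big\|\nabla s_t^\star(x)+I/\sigma_t^2\big\|\le a^2/\beta_1^2,
\]
and $\TV(q_1,\N(0,\sigma_1^2I))\le a/\sigma_1$. We use estimates $s_t(x)=-x/\sigma_t^2+u_t(x)$ that do not depend on $a$, with $u_1=0$ and
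\begin{equation}\label{eq:budget}
\sup|u_t|\le\es/2,\qquad\sup\|\nabla u_t\|\le\ej/2 .
\end{equation}
Let $\xi_t=Y_t/\sigma_t$. Since $a$ can be arbitrarily small, it suffices to find, for each of the three terms in the theorem, fields $u_t$ satisfying \eqref{eq:budget} and $\TV(\mathrm{law}(\xi_1),\gamma)\gtrsim\min\{1,\text{that term}\}$.

The sampler reads
\begin{equation}\label{eq:xi}
\xi_{t-1}=\lambda_t\xi_t+\frac{\eta_t}{\sigma_t\rho_t}u_t(\sigma_t\xi_t),\qquad\lambda_t=\frac{1-\eta_t/\sigma_t^2}{\rho_t}.
\end{equation}
Here $\lambda_t=1$ for DDIM, and $\lambda_t^2=1+h_t^2/(4(1-h_t))$ for Euler. Put $\Lambda_t=\sigma_T^{-1}\prod_{j>t}\lambda_j$ and $H=\sum_{t=2}^T\eta_t$. Lemma~\ref{lem:rates} gives $1\le\Lambda_t\le2$ and $H\gtrsim\log T$.

\paragraph{The discretization term.} Take $u_t=0$ in the Euler sampler. Then $\xi_1\sim\N(0,\Lambda_1^2I)$, and $\Lambda_1^2-1\ge\sum_{t\ge2}h_t^2/4\gtrsim T^{-1}\log^2T$ because $h_t\ge\beta_t$. It remains to apply the inequality
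\[
\TV\big(\N(0,\Lambda^2I),\gamma\big)\ge\tfrac1{100}\min\{1,\sqrt d\,|\Lambda^2-1|\}
\]
of \citet[Theorem~1.1]{dmr}.

\paragraph{The score term.} Let every $u_t$, $t\ge2$, equal $\es/2$ times the first basis vector. By \eqref{eq:xi}, the first coordinate of $\xi_1$ is Gaussian with mean at least $H\es/2$ and variance at most $4$. Its probability of being positive exceeds $1/2$ by at least a constant times $\min\{1,\es\log T\}$.

\paragraph{The Jacobian term.} We use an oscillation of small amplitude whose effects add up over time. Let
\[
\theta=\min\Big\{\frac{H\ej}4,\frac1{2\sqrt d}\Big\},\qquad\theta_t=\frac\theta H\sum_{j>t}\eta_j,\qquad f_t(z)=z+\frac{\theta_t}K\sin(Kz),
\]
where $K$ is large. Each $f_t$ is a diffeomorphism of $\R$ with $f_t'\ge1/2$. With scalar functions acting coordinatewise, define
\[
u_t(x)=\frac{\sigma_t\rho_t\Lambda_{t-1}\theta}{HK}\,\sin\Big(Kf_t^{-1}\Big(\frac x{\sigma_t\Lambda_t}\Big)\Big).
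\]
The Jacobian of $u_t$ is diagonal, with entries bounded in absolute value by $2\rho_t\lambda_t\theta/H\le\ej/2$. Also $\sup|u_t|\to0$ as $K\to\infty$. So \eqref{eq:budget} holds for large $K$. Backward induction in \eqref{eq:xi} shows that $\xi_t=\Lambda_tf_t(Y_T)$ for all $t$.

For $\xi\in\R^d$ let $z=f_1^{-1}(\xi/\Lambda_1)$, and consider the test function
\[
\psi(\xi)=\operatorname{Im}\prod_{j=1}^d\exp\big(\mathrm i\cos(Kz_j)/\sqrt d\big)\in[-1,1].
\]
If $\xi=\xi_1$, the $z_j$ are independent standard Gaussians. If $\xi\sim\gamma$, they are independent with density $\Lambda_1\varphi_1(\Lambda_1f_1(z))(1+\theta\cos Kz)$, where $\varphi_1$ is the standard Gaussian density on $\R$. As $K\to\infty$, the factor $\Lambda_1\varphi_1(\Lambda_1f_1(z))$ converges in $L^1$ to the fixed density $\Lambda_1\varphi_1(\Lambda_1z)$. By the Riemann--Lebesgue lemma, $\E\exp(\mathrm i\cos(Kz_j)/\sqrt d)$ tends to $P$ in the first case and to $P+\mathrm i\theta Q$ in the second. Here, for $\vartheta$ uniform on $[0,2\pi]$,
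\[
P=\E\cos\Big(\frac{\cos\vartheta}{\sqrt d}\Big)\in\Big[1-\frac1{4d},1\Big],\qquad Q=\E\Big[\cos\vartheta\,\sin\Big(\frac{\cos\vartheta}{\sqrt d}\Big)\Big]\in\Big[\frac5{12\sqrt d},\frac1{2\sqrt d}\Big].
\]
Consequently,
\[
\liminf_{K\to\infty}\,2\,\TV\big(\mathrm{law}(\xi_1),\gamma\big)\ge\operatorname{Im}\,(P+\mathrm i\theta Q)^d .
\]
The number $(P+\mathrm i\theta Q)^d$ has modulus at least $3/4$, and its argument $d\arctan(\theta Q/P)$ lies in $[\theta\sqrt d/3,\,1/3]$. For large $K$, the TV distance is therefore at least a constant times $\theta\sqrt d\gtrsim\min\{1,\sqrt d\,\ej\log T\}$.\qed

\end{document}
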